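\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{exmp}{Example}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\sD}{\mathsf D}
\newcommand{\sK}{\mathsf K}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\htop}{h_{\mathrm{top}}}

\title{Deterministic Policy Gradients Up to the Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider deterministic policies in environments that follow a deterministic map with probability $f$ and otherwise draw the next state from a density. Cai, Pan and Tang showed that the policy gradient exists when the discount factor $\gamma$ is small compared with the Jacobian of the closed loop. Later work located the obstruction at the Lyapunov exponent and obtained H\"older continuity beyond it.

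We prove that, for almost every policy, entropy can take the place of the Lyapunov exponent. For $C^\infty$ dynamics and policies, and for any initial distribution, the return is Fr\'echet differentiable at almost every parameter with $\gamma e^{P}<1$, where $P$ is the topological pressure of $\log f$ under the closed loop. The gradient is the exponentially fast limit of the finite-horizon gradients. In particular, closed loops of zero entropy admit every discount factor, however unstable they are. A $C^k$ version interpolates between this result and the theorem of Cai, Pan and Tang.

Finally, we show that the exceptional null set cannot be removed, that the gradient can fail to exist anywhere when $\gamma e^{P}=1$, and that the threshold is exact for absolute continuity of the return for every smooth interval map.
\end{abstract}

\section{Introduction}

Many reinforcement learning methods for continuous control improve a deterministic policy by gradient ascent on its discounted return \cite{silver,lillicrap}. They rest on the deterministic policy gradient (DPG) theorem \cite{silver}, which needs a transition density that is differentiable in the action. Deterministic transitions have no such density.

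Cai, Pan and Tang \cite{cpt} treat transitions that are deterministic with probability $f$ and stochastic otherwise. Their main result, the GDPG theorem, gives the policy gradient when $\gamma\,nc\max f<1$. Here $n$ is the state dimension and $c$ bounds the entries of the closed-loop Jacobian. They also give two conditions, both limiting expansion, under which all discount factors are allowed.

Subsequent work keeps the requirement that discounting beat expansion. If trajectories separate at a rate $\lambda>\log(1/\gamma)$, the guarantees of \cite{wang,harder} are H\"older estimates with exponent $\log(1/\gamma)/\lambda$, and this exponent is optimal. The requirement is severe: with deterministic transitions and $\gamma=0.99$, one equilibrium with multiplier $1.02$ defeats every uniform expansion criterion. However, a H\"older exponent describes the worst parameter and says little about the others. This raises the question:\\
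{\em For which discount factors does the policy gradient exist at almost every policy?}

We answer it in terms of entropy, the growth rate of the number of distinguishable trajectories. The state at time $t$ can depend very steeply on the parameter. In a bounded state space it can do so on a large set of parameters only by folding many times, and smooth dynamics cannot fold exponentially often without producing entropy. This principle is due to Yomdin \cite{yomdin}. To apply it we need a version that handles many parameters, carries the weights $f$, and controls difference quotients as well as derivatives.

The paper makes three contributions.
\begin{itemize}
\item First, we prove such an estimate by an elementary subdivision of the parameter cube (Lemma~\ref{lem:main}).
\item Second, we strengthen the GDPG theorem (Theorem~\ref{thm:main}). We recover its conclusion under a weaker expansion condition. Beyond that condition, we prove existence of the gradient almost everywhere, with a formula, up to a threshold given by topological pressure.
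\item Third, we prove matching negative results for the threshold, the smoothness requirement and the form of the gradient (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Preliminaries}

States lie in a compact set $\cS\subset\mathbb R^n$, actions in an open subset $\cA$ of a Euclidean space, and parameters in a closed cube $\Theta\subset\mathbb R^d$. From $(s,a)$ the next state is $T(s,a)\in\cS$ with probability $f(s,a)$. Otherwise it is drawn from a density $p(\cdot|s,a)$ on $\cS$. The initial distribution $p_0$ is any probability measure on $\cS$. For a policy $\mu_\theta$, a reward $r$ and $\gamma\in(0,1)$, put
\[
\bar r_t(\theta)=\mathbb E\,r(s_t,\mu_\theta(s_t)),\qquad
J(\theta)=\sum_{t\ge0}\gamma^t\bar r_t(\theta),\qquad
\rho^{\mu_\theta}=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t).
\]
The action-value function is $Q^{\mu_\theta}$, and $Q_N^{\mu_\theta}$ is its truncation to the first $N$ rewards.

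\paragraph{Standing assumption.} Fix $k\in\{1,2,\dots,\infty\}$. For some open $O\supset\cS$, the map $T$ is $C^k$ on $O\times\cA$, and $f$, $r$, $p(y|\cdot,\cdot)$ are $C^1$ there. We have $|p|+|\nabla_{s,a}p|\le\bar p(y)$ for an integrable $\bar p$. The map $(\theta,s)\mapsto\mu_\theta(s)\in\cA$ is $C^k$ near $X=\Theta\times\cS$. (For unbounded $\cS$ and bounded $T$, as allowed in \cite{cpt}, see the end of Appendix~\ref{app:main}.)

\medskip
The closed loop is $F_\theta(s)=T(s,\mu_\theta(s))$, and $f_\theta$, $r_\theta$ are defined likewise. Near $X$ define
\[
\Phi(\theta,s)=(\theta,F_\theta(s)),\qquad \tilde f(\theta,s)=f_\theta(s),\qquad W_t=\prod_{i=0}^{t-1}\tilde f\circ\Phi^i .
\]
Matrix norms are Euclidean operator norms, so $\|D\Phi^t\|\ge1$. Write $h(\nu)$ for the entropy of an invariant probability measure and $\htop$ for topological entropy \cite{walters}. The weighted expansion rate and the pressure are
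\[
\varrho(\theta)=\lim_{t\to\infty}\Big(\max_{s\in\cS}W_t(\theta,s)\|D_sF^t_\theta(s)\|\Big)^{1/t},\qquad
P(\theta)=\sup_{\nu\ F_\theta\text{-invariant}}\Big(h(\nu)+\int\log f_\theta\,d\nu\Big).
\]
The limit exists by submultiplicativity, and $\log0=-\infty$. Clearly $e^{P(\theta)}\le e^{\htop(F_\theta)}\max f_\theta$.

To treat all $k$ at once, we interpolate between these two quantities. Let $\mathcal M$ be the weakly compact set of $\Phi$-invariant probability measures on $X$. Entropy is bounded on $\mathcal M$ because $\Phi$ is Lipschitz. Let $\bar h$ be the least upper semicontinuous majorant of $h$ on $\mathcal M$, and let $\lambda(\nu)=\lim_t\frac1t\int\log\|D\Phi^t\|\,d\nu$. For compact $\Theta'\subset\Theta$ and $\alpha\in[0,1]$, set
\begin{equation}\label{eq:Lambda}
\Lambda_\alpha(\Theta')=\sup_{\nu\in\mathcal M,\ \nu(\Theta'\times\cS)=1}
\Big((1-\alpha)\bar h(\nu)+\alpha\lambda(\nu)+\int\log\tilde f\,d\nu\Big).
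\end{equation}
We write $\Lambda_\alpha(\theta)$ when $\Theta'=\{\theta\}$. We call $\alpha\in(0,1]$ {\em admissible} if $\alpha\ge1/k$.

\subsection{Why can the gradient not exist for every policy?}

\begin{exmp}\label{ex:tanh}
Let $\cS=[-1,1]$, $f\equiv1$, $T(s,a)=\tanh a$, $r(s,a)=s$, $s_0=0$ and $\mu_\theta(s)=\theta_1s+\theta_2$. Suppose $\gamma\theta_1>1$. Then $J(\theta_1,0)=0$, and all states are nonnegative when $\theta_2>0$. By Fatou's lemma,
\[
\liminf_{\theta_2\downarrow0}\frac{J(\theta_1,\theta_2)}{\theta_2}\ge\sum_{t\ge1}\gamma^t\theta_1^{t-1}=\infty .
\]
\end{exmp}

So any theorem that passes the expansion threshold must allow exceptional parameters. In this example the unstable fixed point persists for small $\theta_2$, and $\gamma\varrho(\theta)>1$ on an open set. Yet every $F_\theta$ is monotone and has zero entropy. The next section gives the gradient for almost every $\theta$ and every $\gamma$, whatever the initial distribution.

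\section{Deterministic State Transitions}

We begin with the sensitivity of a run of deterministic steps. The estimate is stated with the weights $W_t$, which equal $1$ when $f\equiv1$, so that it can be reused in Section~\ref{sec:general}.

Let $I=[0,1]^q$ and let $\vartheta:I\to\Theta'$ be a $C^k$ map into a compact set $\Theta'\subset\Theta$. For $s\in\cS$ put $x_t(z)=\Phi^t(\vartheta(z),s)$ and $w_t(z)=W_t(\vartheta(z),s)$. Define
\[
G_t(z,s)=\sup_{z'\in I\setminus\{z\}}
\frac{|w_t(z')-w_t(z)|+w_t(z)\,|x_t(z')-x_t(z)|}{|z'-z|}.
\]
This function is lower semicontinuous, hence measurable.

\begin{lemma}\label{lem:main}
Let $\alpha$ be admissible and $\kappa>\max(1,e^{\Lambda_\alpha(\Theta')})$. There is a constant $C$ such that
\[
\int_IG_t(z,s)\,dz\le C\kappa^t\qquad\text{for all }s\in\cS\text{ and }t\ge0 .
\]
If $\alpha=1$, then $G_t\le C\kappa^t$ everywhere.
\end{lemma}

The proof is in Appendix~\ref{app:lemma}, and we outline it here. We cut $I$ into dyadic cubes on which the trajectory varies little, and we track their total weighted {\em surface area}. On one cube, a further block of steps is close to a polynomial of degree less than $k$. Along a line, such a polynomial crosses a small cell of $X$ a bounded number of times. This bounds the area of the new cubes that land in one cell. Summing over sequences of cells produces the pressure. Finally, $G_t$ is controlled by the reciprocal distance to the boundaries of the cubes, so its integral is controlled by their area.

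\begin{theorem}\label{thm:det}
Let $f\equiv1$ and $k=\infty$. For almost every $\theta$ and every $\gamma<e^{-\htop(F_\theta)}$, the return is Fr\'echet differentiable at $\theta$, and
\[
\nabla_\theta J(\theta)=\sum_{t\ge0}\gamma^t\int_\cS\nabla_\theta\big[r_\theta(F_\theta^t(s))\big]\,p_0(ds).
\]
The series converges exponentially fast.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Every $\gamma<1$ is allowed when the entropy is zero. This holds, for example, if some continuous function on $\cS$ strictly decreases under $F_\theta$ at every point that is not fixed, since invariant measures are then carried by fixed points. Such a closed loop may have many saddles with arbitrarily large multipliers.

\section{Policy Gradients with General State Transitions}\label{sec:general}

We now allow any $f$. Let $U_\gamma$ be the set of interior points $\theta$ of $\Theta$ such that $\gamma e^{\Lambda_\alpha(\theta)}<1$ for some admissible $\alpha$. Put $H=\sup_{\theta\in\Theta}\htop(F_\theta)$ and $L_\theta=\max(1,\max_s\|D_sF_\theta(s)\|)$. The following conditions are easier to check than membership in $U_\gamma$.

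\medskip
{\bf Condition B.1}: $\gamma\varrho(\theta)<1$.

{\bf Condition B.2}: $k<\infty$ and $\gamma\,e^{(1-1/k)H}L_\theta^{1/k}\max_sf_\theta(s)<1$.

{\bf Condition B.3}: $k=\infty$ and $\gamma e^{P(\theta)}<1$.

\begin{theorem}[Policy gradients up to the entropy threshold]\label{thm:main}
The set $U_\gamma$ is open and contains every interior point of $\Theta$ that satisfies B.1, B.2 or B.3. Moreover:
\begin{enumerate}
\item[(i)] There is a Lebesgue null set $E$, independent of $\gamma$, such that $J$ is Fr\'echet differentiable at each $\theta\in U_\gamma\setminus E$, with
\begin{equation}\label{eq:limit}
\nabla_\theta J(\theta)=\lim_{N\to\infty}\sum_{t=0}^{N-1}\gamma^t\,
\mathbb E\Big[\nabla_\theta\mu_\theta(s_t)\,\nabla_aQ^{\mu_\theta}_{N-t}(s_t,a)\big|_{a=\mu_\theta(s_t)}\Big].
\end{equation}
The convergence is exponentially fast in $N$.
\item[(ii)] $J$ is absolutely continuous along every $C^k$ curve $[0,1]\to U_\gamma$.
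\item[(iii)] Suppose that $k\ge2$, that $f,r,p$ are $C^2$ in $(s,a)$, and that $\bar p$ also bounds the second derivatives of $p$. Then, in each compact subset of $U_\gamma$, the conclusion of (i) fails only on a set of Hausdorff dimension less than $d$.
\item[(iv)] At every interior $\theta$ satisfying B.1, $J$ is $C^1$ near $\theta$, $Q^{\mu_\theta}$ is $C^1$ in $a$, and
\begin{equation}\label{eq:dpg}
\nabla_\theta J(\theta)=\int_\cS\nabla_\theta\mu_\theta(s)\,\nabla_aQ^{\mu_\theta}(s,a)\big|_{a=\mu_\theta(s)}\,\rho^{\mu_\theta}(ds).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{Comparison with the GDPG theorem}

Part (iv) contains the GDPG theorem. The norm of an $n\times n$ matrix is at most $n$ times its largest absolute entry, so $\varrho(\theta)\le nc\max f_\theta$. This covers the range of discount factors in \cite{cpt}, and also their Condition A.1, which is $\max f_\theta\le1/(nc)$. Their Condition A.2 puts the eigenvalues of all products of the matrices $f_\theta(s)D_sF_\theta(s)$ in $[-1,1]$. For a bounded set of matrices, the largest norm and the largest spectral radius of products of length $t$ have the same upper exponential growth rate \cite{berger}. So A.2 also gives $\varrho(\theta)\le1$.

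Part (iv) is still an expansion criterion. The main advance is in parts (i)--(iii), which hold where expansion beats discounting. For smooth systems they allow all discount factors as soon as
\[
\max_s f_\theta(s)\le e^{-\htop(F_\theta)},
\]
with no restriction on the Jacobian. For $C^k$ families of zero entropy, Condition B.2 replaces the expansion constant by its $k$-th root, whatever the numbers of states and parameters.

\section{Sharpness}

We examine four questions. (1) Is pressure the right threshold for a given system? (2) What happens at the threshold? (3) Is the restriction $\alpha\ge1/k$ needed? (4) Can \eqref{eq:limit} be replaced by \eqref{eq:dpg}?

\begin{theorem}\label{thm:sharp}
The following hold with $n=d=1$.
\begin{enumerate}
\item[(1)] Let $F$ be any $C^\infty$ self-map of $[0,1]$ and let $f\equiv f_0\in(0,1]$. Consider the MDP whose first deterministic step leads to the state $\theta$, whose later deterministic steps follow $F$, and whose stochastic steps are uniform on $[0,1]$. Here $P=\htop(F)+\log f_0$. If $\gamma e^P>1$, then for some $C^\infty$ reward $J$ has unbounded variation on a compact subinterval of $(0,1)$.
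\item[(2)] There is a $C^\infty$ MDP with $P\equiv\log2$ in which $J$ is nowhere differentiable for every $\gamma\ge1/2$.
\item[(3)] For every finite $k$ and $0\le\alpha<1/k$, there are a $C^k$ MDP and a discount factor with $\gamma e^{\Lambda_\alpha(\Theta)}<1$ such that $J$ is not differentiable on a set of positive measure.
\item[(4)] For every $\gamma$ there is a $C^\infty$ MDP with $P\equiv0$ in which $J$ is linear, but for every $\theta$ the derivative $\nabla_aQ^{\mu_\theta}$ exists at no visited state-action pair.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. By part (1) and Theorem~\ref{thm:main}(ii), for each smooth interval map $e^{-P}$ is exactly the threshold for $J$ to be absolutely continuous for all smooth rewards. A particular reward or initial distribution may of course give a differentiable return beyond it.

\section{Related Work}

The closest work is \cite{cpt}, from which we take the model and the idea of unrolling the Bellman equation along deterministic runs. Its sequel \cite{dvpg} assumes that each trajectory visits finitely many states and imposes a contraction condition on the discounted Jacobian around the resulting loop. The theory of Lipschitz MDPs \cite{pirotta} also requires discounting to beat expansion. Wang, Herbert and Gao \cite{wang} and Harder and Peitz \cite{harder} prove Lipschitz bounds below the expansion threshold and optimal H\"older bounds above it. The hypothesis of \cite{wang} concerns a single initial state and can hold when ours fails; ours covers every initial distribution. Differentiability can also be restored by adding noise \cite{harder,na}, which changes the objective. We know of no earlier entropy criterion for the existence of the policy gradient. In economics, Montrucchio and Sorger \cite{montrucchio} relate the same two quantities in a different problem: they bound the entropy of an optimal policy of a concave model in terms of the discount factor.

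Lemma~\ref{lem:main} belongs to the theory of Yomdin and Gromov \cite{yomdin,gromov}. Rescaling, polynomial approximation and iteration in long blocks come from there, as does the growth bound $\htop+\lambda/k$ for the length of curves. Affine subdivisions of curves are used by Burguet \cite{burguet}. Kozlovski \cite{kozlovski} expresses entropy through integrals of derivatives, and De Th\'elin, Gauthier and Vigny \cite{dgv} use Yomdin's method in parameter spaces of rational maps. For unweighted curves under surface diffeomorphisms, Zang \cite{zang} proves the bound $\max(\htop,\lambda/k)$, which is stronger than our interpolation in that setting. Lemma~\ref{lem:main} treats noninvertible maps in any dimension and weights that may vanish. It also bounds the maximal difference quotient, which is what gives Fr\'echet differentiability in several parameters.

\section{Conclusion}

For smooth systems with mixed transitions, instability alone does not destroy the policy gradient at typical parameters. The gradient exists almost everywhere as long as discounting beats the pressure of $\log f$, and finite-horizon gradients converge to it. The gradient need not be bounded in this range, and we make no claim about the convergence of gradient ascent. We leave open the optimal threshold for finite $k$ and positive entropy, and the case of piecewise smooth policies such as ReLU networks.

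\appendix

\section{Proof of Lemma 1}\label{app:lemma}

Put $X'=\Theta'\times\cS$ and $S_tg=\sum_{i<t}g\circ\Phi^i$. Fix
$\max(1,e^{\Lambda_\alpha(\Theta')})<\kappa_0<\kappa_1<\kappa$.
Constants $C$ never depend on $t$, $s$, $z$ or the generation $j$ below. Since $0\le\tilde f\le1$ on $X$, the product rule gives
\begin{equation}\label{eq:product}
|\nabla W_t|\le C\sum_{i<t}W_i\|D\Phi^i\|\ \text{ on }X,\qquad
|\nabla w_t|\le C\sum_{i<t}w_i\|Dx_i\|\ \text{ on }I.
\end{equation}

\paragraph{Step 1: a continuous potential.}
Let $\psi_i=2^{-i}\log\|D\Phi^{2^i}\|\ge0$ and $\varphi_i=\log(\tilde f+2^{-i})+\alpha\psi_i$. The functions $\nu\mapsto(1-\alpha)\bar h(\nu)+\int\varphi_i\,d\nu$ are upper semicontinuous on $\mathcal M$. By subadditivity and monotone convergence, they decrease to the functional in \eqref{eq:Lambda}. That functional is therefore upper semicontinuous too.

Among the measures carried by $X'$, the sets where these functions are at least $\log\kappa_0$ are compact and nested, with empty intersection. So one of them is empty. Fix such an $i$ and write $\psi=\psi_i$, $\varphi=\varphi_i$, $m_0=2^i$, $\delta=2^{-i}$. Then
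\begin{equation}\label{eq:gap}
\sup_{\nu\in\mathcal M,\ \nu(X')=1}\Big((1-\alpha)h(\nu)+\int\varphi\,d\nu\Big)<\log\kappa_0 .
\end{equation}

Let $L=\max(2,\max_X\|D\Phi\|)$. For a residue $l$ modulo $m_0$, cut $[0,t)$ into blocks of length $m_0$ starting at times congruent to $l$, and at most two shorter pieces. The chain rule and $\psi\ge0$ give
\[
\log\|D\Phi^t\|\le 2m_0\log L+m_0\sum_{j<t,\ j\equiv l}\psi\circ\Phi^j .
\]
Average over $l$. With $C_0=L^{2m_0}$ and $\overline W_t=\prod_{j<t}(\tilde f+\delta)\circ\Phi^j$, we obtain
\begin{equation}\label{eq:additive}
\overline W_t\,\|D\Phi^t\|^\alpha\le C_0\,e^{S_t\varphi}\quad\text{on }X\text{, for all }t.
\end{equation}

Suppose $\alpha=1$. Weak limits of empirical measures of long orbit segments are invariant, so \eqref{eq:gap} gives $e^{S_t\varphi}\le C\kappa_0^t$ on $X'$. By \eqref{eq:additive} and \eqref{eq:product},
\begin{equation}\label{eq:uniform}
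W_t\|D\Phi^t\|+|\nabla W_t|\le C\kappa^t\quad\text{on }X'.
\end{equation}
Thus $w_t$ and $w_tx_t$ are $C\kappa^t$-Lipschitz on $I$. Also
\[
w_t(z)|x_t(z')-x_t(z)|\le|(w_tx_t)(z')-(w_tx_t)(z)|+C|w_t(z')-w_t(z)|.
\]
Hence $G_t\le C\kappa^t$, as claimed.

From now on $\alpha<1$. We may take $k$ finite with $1/k\le\alpha$, so $k\ge2$. A set is $(t,\eps)$-separated if any two of its points have iterates more than $\eps$ apart at some time in $[0,t)$. The variational principle \cite[Theorem 9.10]{walters} states that, for continuous $g$ on $X'$,
\[
\sup_{\eps>0}\ \limsup_{t\to\infty}\frac1t\log\sup_{\mathcal E}\sum_{x\in\mathcal E}e^{S_tg(x)}
=\sup_{\nu\in\mathcal M,\ \nu(X')=1}\Big(h(\nu)+\int g\,d\nu\Big),
\]
where $\mathcal E$ ranges over the $(t,\eps)$-separated subsets of $X'$. Take $g=\varphi/(1-\alpha)$. By \eqref{eq:gap}, every such $\mathcal E$ satisfies
\begin{equation}\label{eq:sep}
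\Big(\sum_{x\in\mathcal E}e^{S_t\varphi(x)/(1-\alpha)}\Big)^{1-\alpha}\le C_\eps\kappa_0^t .
\end{equation}

\paragraph{Step 2: one subdivision.}
Let $\Psi=\Phi^m$, where $m$ will be chosen in Step 3. The number $\eps\in(0,1)$ will be small depending on $m$. Constants $K$ depend only on $k,q,d,n$, and in particular not on $m$ or $\eps$.

Partition $\mathbb R^{d+n}$ into half-open grid cubes of side $\eps$, called {\em cells}. Write $\ell(R)$ for the side of a closed cube $R\subset I$. A $C^k$ map $g:R\to X'$ is {\em flat} on $R$ if
\[
\ell(R)\sup_R\|Dg\|\le\eps\qquad\text{and}\qquad\ell(R)^k\sup_R\|D^kg\|\le\eps^{3/2}.
\]
Let $g$ be flat on $R$, and put $M=\max_R\|(D\Psi)\circ g\|\ge1$. The {\em children} of $R$ are the maximal dyadic subcubes of $R$, possibly $R$ itself, on which $\Psi\circ g$ is flat. The {\em label} of a child is the cell containing the image of its center under $\Psi\circ g$.

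We claim that the children form a finite partition of $R$, up to boundaries. We also claim that if the children with label $Y$ occupy a fraction $v$ of the volume of $R$, then
\begin{equation}\label{eq:local}
\sum_{R'\text{ child with label }Y}\ell(R')^{q-1}\le K\,\ell(R)^{q-1}(Mv)^\alpha .
\end{equation}

To prove this, rescale so that $\ell(R)=1$. Taylor's formula for $Dg$ and the equivalence of norms on polynomials of degree at most $k-2$ give $\|D^ig\|\le K\eps$ for $1\le i\le k$. In the chain rule for $D^k(\Psi\circ g)$, every term other than $D\Psi\,D^kg$ has at least two factors that are derivatives of $g$. Hence, for small $\eps$,
\[
\|D(\Psi\circ g)\|\le M\eps,\qquad
\|D^k(\Psi\circ g)\|\le M\eps^{3/2}+C_m\eps^2\le2M\eps^{3/2},
\]
where $C_m$ does not depend on $g$ or $\eps$. So $\Psi\circ g$ is flat on every subcube of side at most $1/(2M)$. The children therefore form a finite partition, and their sides exceed $1/(4M)$. In particular, the sum in \eqref{eq:local} is at most $4Mv$.

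The children with label $Y$ and side greater than $\frac12(2M)^{-1/k}$ contribute at most
$2(2M)^{1/k}v\le4(Mv)^\alpha$, because $v\le1\le M$ and $1/k\le\alpha\le1$.

Let $R'$ be any other child with label $Y$. Write $\ell=\ell(R')$, and let $\hat R\subset R$ be the dyadic cube of side $2\ell$ containing $R'$. The second flatness inequality holds for $\Psi\circ g$ on $\hat R$. By maximality the first one fails, that is, $2\ell\sup_{\hat R}\|D(\Psi\circ g)\|>\eps$.

Let $u$ be the Taylor polynomial of degree $k-1$ of $\Psi\circ g$ at the center of $R$. Since $M\le L^m$, for small $\eps$ we have
\[
|\Psi\circ g-u|+\|D(\Psi\circ g)-Du\|\le KM\eps^{3/2}\le\eps/2\quad\text{on }R.
\]
Hence $2\ell\sup_{\hat R}\|Du\|>\eps/2$. The cube $R'$ has only $2^q$ possible positions in $\hat R$, so equivalence of norms on polynomials gives $\sup_{\hat R}\|Du\|\le K\ell^{-q}\int_{R'}\|Du\|$. Therefore
\begin{equation}\label{eq:charge}
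\eps\,\ell^{q-1}\le K\int_{R'}\|Du\| .
\end{equation}

Fix $y\in Y$. Flatness on $R'$ gives $|u-y|\le K_1\eps$ there, with $K_1$ depending only on the dimensions. On a line parallel to the $j$-th axis, a coordinate $u_i$ has at most $k$ intervals of monotonicity. The integral of $|\partial_ju_i|$ over the part of that line where $|u_i-y_i|\le K_1\eps$ is thus at most $2kK_1\eps$. By Fubini's theorem,
\[
\int_{R\cap\{|u-y|\le K_1\eps\}}\|Du\|\le K\eps .
\]
The children have disjoint interiors. Summing \eqref{eq:charge} shows that these smaller children contribute at most $K$, and so at most $\min(K,4Mv)\le K^{1-\alpha}(4Mv)^\alpha$. This proves \eqref{eq:local}.

\paragraph{Step 3: iteration.}
Take a uniform dyadic partition $\cP_0$ of $I$ on whose cubes $x_0$ is flat. It can be chosen independently of $s$. Label each cube by the cell containing the image of its center under $x_0$. Let $\cP_{j+1}$ consist of the children of the cubes of $\cP_j$, with $g=x_{mj}$. The {\em itinerary} $\omega=(Y_0,\dots,Y_j)$ of $R\in\cP_j$ lists the labels of its ancestors and its own label.

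Let $Y^+$ be the set of points of $X'$ within distance $\sqrt q\,\eps$ of $Y$. By flatness, $x_{mi}(R)\subset Y_i^+$ for $i\le j$. Put
\[
M_Y=\sup_{Y^+}\|D\Psi\|,\qquad B_Y=\sup_{Y^+}\overline W_m,\qquad B(R)=\prod_{i<j}B_{Y_i}.
\]
Then $B_Y\ge\delta^m$, and $w_{mj}\le B(R)$ on $R$. We take $\eps$ so small that the positive continuous functions $\|D\Psi\|$ and $\overline W_m$ vary by at most a factor $2$ on each $Y^+$. We will show that, for a suitable $m$,
\begin{equation}\label{eq:area}
Z_j:=\sum_{R\in\cP_j}B(R)\,\ell(R)^{q-1}\le C\kappa_1^{mj}.
\end{equation}

For an itinerary $\omega$ that occurs, let $A(\omega)$ be the sum of $\ell(R)^{q-1}$ over the cubes with that itinerary. Let $v_{R,Y}$ be the volume fraction of $R$ occupied by its children with label $Y$. Define
\[
\pi(Y|\omega)=\frac1{A(\omega)}\sum_{R\text{ with itinerary }\omega}\ell(R)^{q-1}v_{R,Y},
\qquad\text{so that}\quad\sum_Y\pi(Y|\omega)=1 .
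\]
By \eqref{eq:local} and the concavity of $v\mapsto v^\alpha$,
\[
A(\omega,Y)\le K\,A(\omega)\,M_{Y_j}^\alpha\,\pi(Y|\omega)^\alpha .
\]
Set $\pi(Y_0)=A(Y_0)/Z_0$ and $\pi(\omega,Y)=\pi(\omega)\pi(Y|\omega)$. This is a probability distribution on the itineraries of each generation. Induction gives $A(\omega)\le Z_0K^j\pi(\omega)^\alpha\prod_{i<j}M_{Y_i}^\alpha$. Put $b_\omega=\prod_{i<j}B_{Y_i}M_{Y_i}^\alpha$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
Z_j\le Z_0K^j\sum_\omega\pi(\omega)^\alpha b_\omega\le Z_0K^j\Big(\sum_\omega b_\omega^{1/(1-\alpha)}\Big)^{1-\alpha}.
\end{equation}

For each $\omega$ choose $x_\omega\in x_0(R)$, where $R$ has itinerary $\omega$. Applying \eqref{eq:additive} to each block of $m$ steps gives $b_\omega\le(4C_0)^je^{S_{mj}\varphi(x_\omega)}$.

Color the cells periodically with $K$ colors, so that the sets $Y^+$ of distinct cells of one color are more than $\eps$ apart. The itineraries with a given sequence of colors then give an $(mj+1,\eps)$-separated set of points $x_\omega$. There are at most $K^{j+1}$ sequences of colors, and $\varphi$ is bounded. So \eqref{eq:sep} and \eqref{eq:holder} yield
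\[
Z_j\le C\,(KC_0\kappa_0^m)^j .
\]
Neither $K$ nor $C_0$ depends on $m$ or $\eps$. Choose $m$ with $KC_0\le(\kappa_1/\kappa_0)^m$, and then fix $\eps$. This proves \eqref{eq:area}.

\paragraph{Step 4: difference quotients.}
Fix $t$ and put $j_*=\lfloor t/m\rfloor$. Almost every $z$ lies in the interior of a cube $R_j\in\cP_j$ for each $j$. Let $\Delta_j\le\ell(R_j)$ be the distance from $z$ to $\partial R_j$. We claim that
\begin{equation}\label{eq:quotient}
G_t(z,s)\le C(t+1)\max_{j\le j_*}\frac{B(R_j)}{\Delta_j}.
\end{equation}

Suppose first that $z'\in R_{j_*}$. For $i\le t$ and $j=\lfloor i/m\rfloor$, we have $w_i\le B(R_j)$ and $\|Dx_i\|\le L^m/\ell(R_j)$ on $R_{j_*}$. By \eqref{eq:product} and the mean value inequality, the quotient defining $G_t$ satisfies the bound in \eqref{eq:quotient}.

Otherwise, let $j\le j_*$ be the first index with $z'\notin R_j$. Then $|z'-z|\ge\Delta_j$. If $j=0$, the numerator of the quotient is at most $C=CB(R_0)$. If $j\ge1$, both points lie in $R_{j-1}$, where
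\[
w_t\le w_{m(j-1)}\le B(R_{j-1})\le\delta^{-m}B(R_j).
\]
As $X$ is bounded, the numerator is again at most $CB(R_j)$. This proves \eqref{eq:quotient}.

The chain rule and \eqref{eq:product} also give $G_t\le CL^t\le C(L/\delta)^tB(R_j)$ for each $j\le j_*$. Use this at the index attaining the maximum in \eqref{eq:quotient}. We get
\[
G_t(z,s)\le C(t+1)\sum_{j\le j_*}B(R_j)\min\big(\Delta_j^{-1},(L/\delta)^t\big).
\]
For a cube $R\subset I$ and $a\ge1$, treating the $2q$ faces separately gives
\[
\int_R\min\big(\mathrm{dist}(z,\partial R)^{-1},a\big)\,dz\le2q\,\ell(R)^{q-1}(1+\log a).
\]
By \eqref{eq:area},
\[
\int_IG_t(z,s)\,dz\le C(t+1)^2\sum_{j\le j_*}Z_j\le C(t+1)^3\kappa_1^t\le C\kappa^t .
\]
This completes the proof. \qed

\section{Proof of Theorems 1 and 2}\label{app:main}

\paragraph{Step 1: the set $U_\gamma$.}
Suppose $\gamma e^{\Lambda_\alpha(\theta)}<1$. Then $\gamma e^{\Lambda_\alpha(\Theta')}<1$ for every sufficiently small compact neighborhood $\Theta'$ of $\theta$. If not, maximizers in \eqref{eq:Lambda} for shrinking neighborhoods would accumulate at a measure carried by $\{\theta\}\times\cS$. By the upper semicontinuity shown in Step 1 of Appendix~\ref{app:lemma}, its value would be at least $\log(1/\gamma)$, a contradiction. So $U_\gamma$ is open.

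The nonzero blocks of $D\Phi^t$ are the identity, $D_sF_\theta^t$, and
\begin{equation}\label{eq:blocks}
\partial_\theta[F_\theta^t(s)]=\sum_{i=1}^t(D_sF_\theta^{t-i})(F_\theta^is)\;(\partial_\theta F_\theta)(F_\theta^{i-1}s).
\end{equation}
Since $W_t(\theta,s)\le W_{t-i}(\theta,F_\theta^is)$, we have $W_t\|D\Phi^t\|\le C\kappa^t$ on $\{\theta\}\times\cS$ for every $\kappa>\max(1,\varrho(\theta))$. Integrate the logarithm against an invariant measure and divide by $t$. This gives $e^{\Lambda_1(\theta)}\le\max(1,\varrho(\theta))$, so B.1 implies $\gamma e^{\Lambda_1(\theta)}<1$.

By \eqref{eq:blocks} again, $\lambda(\nu)\le\log L_\theta$ for measures carried by $\{\theta\}\times\cS$. Every ergodic measure of $\Phi$ is carried by one such fiber. The ergodic decomposition of entropy then gives $h\le H$ on $\mathcal M$, and hence $\bar h\le H$. So B.2 implies $\gamma e^{\Lambda_{1/k}(\theta)}<1$.

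For a $C^\infty$ self-map of a compact manifold, entropy is upper semicontinuous on the invariant measures \cite{newhouse,buzzi}. If $k=\infty$, multiply $\Phi$ by a cutoff equal to $1$ near $X$. The result is constant near infinity, so it extends to a $C^\infty$ self-map of the sphere. Thus $\bar h=h$, and $\Lambda_\alpha(\theta)\le P(\theta)+\alpha\log L_\theta$. So B.3 implies $\gamma e^{\Lambda_\alpha(\theta)}<1$ for small $\alpha>0$.

\paragraph{Step 2: the stochastic steps.}
We work in the setting of Lemma~\ref{lem:main}. Put $g_t=\bar r_t\circ\vartheta$ and
\[
g_t^\#(z)=\sup_{z'\in I\setminus\{z\}}\frac{|g_t(z')-g_t(z)|}{|z'-z|}.
\]
We show that
\begin{equation}\label{eq:sharpfn}
\int_Ig_t^\#\le C\kappa^t,\qquad\text{and}\qquad\sup_Ig_t^\#\le C\kappa^t\ \text{ if }\alpha=1 .
\end{equation}

At $\theta=\vartheta(z)$ the transition operator is $\sP=\sD+\sK$, where
\[
\sD v(s)=f_\theta(s)v(F_\theta s),\qquad
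\sK v(s)=(1-f_\theta(s))\int_\cS p(y|s,\mu_\theta(s))v(y)\,dy .
\]
Primes denote the same objects at $\theta'=\vartheta(z')$. Let $u$ be a function on $X$, and let $\|u\|$ be the larger of its supremum norm and its Lipschitz constant. Since $\sD^i[u(\theta,\cdot)](s)=w_i(z)u(x_i(z))$,
\begin{equation}\label{eq:test}
\big|\sD'^{\,i}[u(\theta',\cdot)](s)-\sD^i[u(\theta,\cdot)](s)\big|\le\|u\|\,G_i(z,s)\,|z'-z| .
\end{equation}
This applies to $u=r_\theta(s)$ with $\|u\|\le C$. For fixed $y$, it applies to $u=(1-f_\theta(s))p(y|s,\mu_\theta(s))$ with $\|u\|\le C\bar p(y)$. Both bounds follow from $C^1$ bounds on a fixed neighborhood of the compact set $X$.

Let $v_t=\sP^tr_\theta$. These functions are bounded uniformly in $t$ and $\theta$. Splitting at the first stochastic step gives
\begin{equation}\label{eq:renewal}
v_t=\sD^tr_\theta+\sum_{i=1}^t\sD^{i-1}\sK v_{t-i}.
\end{equation}
Therefore $v'_t-v_t=e_t+\sum_{i=1}^t\sD^{i-1}\sK(v'_{t-i}-v_{t-i})$, where
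\[
e_t=\sD'^{\,t}r_{\theta'}-\sD^tr_\theta+\sum_{i=1}^t\big(\sD'^{\,i-1}\sK'-\sD^{i-1}\sK\big)v'_{t-i}.
\]
By \eqref{eq:test}, $|e_t(s)|\le C|z'-z|\sum_{i\le t}G_i(z,s)$.

Each word in $\sD$ and $\sK$ that ends in $\sK$ factors uniquely into words $\sD^{i-1}\sK$. Unrolling the recursion thus gives
\[
v_t'-v_t=e_t+\sum_{l=1}^t\sP^{l-1}\sK e_{t-l}.
\]
Now $|\sK e|\le\int|e|\,\bar p$ everywhere, and $\sP$ is a Markov operator. Let $\eta=p_0+\bar p(y)\,dy$, a finite measure that does not depend on $z$. Integrating against $p_0$ yields
\[
g_t^\#(z)\le C(t+1)\sum_{i\le t}\int_\cS G_i(z,s)\,\eta(ds).
\]
Tonelli's theorem and Lemma~\ref{lem:main}, applied with a slightly smaller $\kappa$, prove \eqref{eq:sharpfn}.

\paragraph{Step 3: finite horizons.}
We drop the superscript $\mu_\theta$. With $V_0=0$ and $V_N(s)=Q_N(s,\mu_\theta(s))$, we have
\begin{equation}\label{eq:bellman}
Q_N(s,a)=r(s,a)+\gamma f(s,a)V_{N-1}(T(s,a))+\gamma(1-f(s,a))\int_\cS p(y|s,a)V_{N-1}(y)\,dy .
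\end{equation}
By induction and dominated convergence, $V_N$ is $C^1$ in $(\theta,s)$ near $X$, and
\[
\nabla_\theta V_N=\nabla_\theta\mu_\theta\,\nabla_aQ_N\big|_{a=\mu_\theta}+\gamma\,\sP\nabla_\theta V_{N-1}.
\]
So every $\bar r_t$ is $C^1$. Unrolling and integrating against $p_0$ shows that the finite sum in \eqref{eq:limit} equals $\sum_{t<N}\gamma^t\nabla\bar r_t(\theta)$.

\paragraph{Step 4: parts (i) and (ii), and Theorem~\ref{thm:det}.}
By Step 1, each point of $U_\gamma$ is interior to a cube $\Theta'$ with rational vertices such that
\[
\max(1,e^{\Lambda_\alpha(\Theta')})<\kappa<\kappa'<1/\gamma
\]
for an admissible $\alpha$ and rational $\kappa,\kappa'$. Let $\vartheta$ be the homothety from $[0,1]^d$ onto $\Theta'$. Put $E_t=\{g_t^\#>4\kappa'^{\,t}\}$. By \eqref{eq:sharpfn}, $E_t$ has measure at most $C(\kappa/\kappa')^t$. So $\limsup_tE_t$ is null.

At an interior point $z$ outside this set, $g_t^\#(z)\le C_z\kappa'^{\,t}$ for all $t$. Consider
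\[
\sum_{t\ge0}\gamma^t\,\frac{|g_t(z')-g_t(z)-\nabla g_t(z)\cdot(z'-z)|}{|z'-z|}.
\]
Each term tends to $0$ as $z'\to z$ and is at most $2C_z(\gamma\kappa')^t$. Hence the sum tends to $0$. So $J$ is Fr\'echet differentiable at $\vartheta(z)$, with gradient $\sum_t\gamma^t\nabla\bar r_t$. The tail after $N$ terms is $O((\gamma\kappa')^N)$.

The set $\vartheta(\limsup_tE_t)$ depends only on $\Theta'$ and $\kappa'$. Let $E$ be the union of the countably many null sets obtained in this way as $\gamma$ varies. With Step 3, this proves (i). Theorem~\ref{thm:det} is the case $f\equiv1$ under B.3, since then $P(\theta)=\htop(F_\theta)$.

For (ii), cut the curve into finitely many arcs, each contained in such a cube $\Theta'$. Apply \eqref{eq:sharpfn} with $q=1$ and $\vartheta$ equal to an arc. It gives $\sum_t\gamma^t\int_0^1|\frac{d}{dz}g_t|\,dz<\infty$, so $\sum_t\gamma^tg_t$ is absolutely continuous.

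\paragraph{Step 5: part (iii).}
A compact subset of $U_\gamma$ is covered by the interiors of finitely many cubes from Step 4. It suffices to bound the dimension of $\limsup_tE_t$ for one of them.

Regard $\sP$ as acting on functions of $(\theta,s)$. It increases the maximum over $X$ of the derivatives of order at most two by at most a constant factor. So $g_t$ and $\nabla g_t$ are $a_t$-Lipschitz, where $a_t=a^{t+1}$ for some constant $a>\kappa'$.

Put $b=\kappa'^{\,t}\ge1$. Let $z\in E_t$, and choose $z'$ with $|g_t(z')-g_t(z)|>4b|z'-z|$. Let $z''$ be an interior point of $I$ with $|z''-z|\le a_t^{-2}$. There are two cases.
\begin{itemize}
\item If $|z'-z|\le1/a_t$, then $|\nabla g_t|>4b$ somewhere on the segment $[z,z']$. Hence $|\nabla g_t(z'')|>4b-2>b$.
\item If $|z'-z|>1/a_t$, then $|g_t(z')-g_t(z'')|>3b|z'-z|$ and $|z'-z''|\le2|z'-z|$.
\end{itemize}
In both cases $g_t^\#(z'')>b$. By \eqref{eq:sharpfn}, the $a_t^{-2}$-neighborhood of $E_t$ in $I$ has measure at most $C(\kappa/\kappa')^t$. Taking a maximal $a_t^{-2}$-separated subset, we cover $E_t$ by at most $C(\kappa/\kappa')^ta_t^{2d}$ balls of radius $a_t^{-2}$. Summing over large $t$ gives
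\[
\dim_{\mathrm H}\limsup_tE_t\le d-\frac{\log(\kappa'/\kappa)}{2\log a}<d .
\]

\paragraph{Step 6: part (iv).}
Under B.1 we can take $\alpha=1$ in Step 4. By \eqref{eq:sharpfn}, $\sum_t\gamma^t\nabla\bar r_t$ converges uniformly near $\theta$, so $J$ is $C^1$ there.

The functions $r_\theta$ and $\sK v_i$ have $C^1$ norms in $s$ bounded uniformly in $i$. By \eqref{eq:uniform} and \eqref{eq:renewal}, $\sup_\cS|\nabla_sv_t|\le C\kappa^t$. Since $V_N=\sum_{t<N}\gamma^tv_t$, equation \eqref{eq:bellman} shows that $Q_N$ and $\nabla_aQ_N$ converge uniformly on compact subsets of $\cS\times\cA$. Hence $Q$ is $C^1$ in $a$, and $\nabla_aQ_N\to\nabla_aQ$. Dominated convergence turns \eqref{eq:limit} into \eqref{eq:dpg}. \qed

\paragraph{Unbounded state spaces.}
Suppose instead that $\cS$ is closed, and that $T$, $r$ and all the derivatives in the standing assumption are bounded. Define $X$, $\varrho$, $P$, $H$ and $\Lambda_\alpha$ using the compact closure of $T(\cS\times\cA)$ in place of $\cS$. Appendix~\ref{app:lemma} uses only that $x_0$ maps into $X'$ with a uniform $C^k$ bound. So it applies to $x_0(z)=\Phi(\vartheta(z),s)$. Then \eqref{eq:test} holds for the two functions $u$ that we need, with $G_i$ replaced by $C(1+G_{i-1})$ and $G_{-1}=0$. The rest of the proof of (i), (ii) and (iv) is the same, with the convergence in Step 6 uniform on $\cS\times\cA$.

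\section{Proof of Theorem 3}\label{app:sharp}

In every example $\cS=\cS_0\cup[3,4]$ for an interval $\cS_0\subset[-2,2]$. The initial state is uniform on $[3,4]$, where the reward is zero. The density $p$ is uniform on $\cS_0$, and $f\equiv f_0$. In (2)--(4) we take $f_0=1$.

In (1)--(3), let $\mu_\theta\equiv\theta$, let $T(s,a)=\sigma(a)\in\cS_0$ on $[3,4]$, and let $T(s,a)=F(s)$ on $\cS_0$. The reward depends only on $s$. All invariant measures are carried by $\cS_0$, and
\[
J(\theta)=\gamma f_0\,\mathcal V(\sigma(\theta))+\text{const},\qquad
\mathcal V=\sum_{t\ge0}(\gamma f_0)^t\,r\circ F^t .
\]

\paragraph{(1)}
Take $\cS_0=[0,1]$, $\cA=(0,1)$ and $\sigma(a)=a$. Choose $h'<\htop(F)$ with $\gamma f_0e^{h'}>1$; then $h'>0$. By Misiurewicz's theorem \cite[Theorem 4.7]{ruette}, for arbitrarily large $m$ there are at least $e^{mh'}$ pairwise disjoint closed intervals such that the $F^m$-image of each contains all of them.

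Fix a point $y$ in one of these intervals. Discard the leftmost interval, the rightmost interval, and those that meet $\{Fy,\dots,F^my\}$. At least $e^{mh'}-m-2$ intervals remain. Let $b$ be their number and $Z\subset(0,1)$ their union. For large $m$ we have $b(\gamma f_0)^m>1$.

The set $\Gamma=\bigcap_{t\ge0}F^{-mt}Z$ is compact, and it is nonempty by the covering property. The set $\Gamma^*=\bigcup_{0\le i<m}F^i\Gamma$ is compact and forward invariant. It does not contain $y$, because $y\in F^i\Gamma$ would give $F^{m-i}y\in Z$. Choose a smooth $r\ge0$ with $r(y)=1$ and $r=0$ on $\Gamma^*$. Then $\mathcal V=0$ on $\Gamma$.

By the covering property, for each $t\ge1$ there are $b^t$ disjoint closed intervals in $\bigcap_{i<t}F^{-mi}Z$ whose $F^{mt}$-images contain $Z\cup\{y\}$. Each contains a point of $\Gamma$, where $\mathcal V=0$. Each also contains an $F^{mt}$-preimage of $y$, where $\mathcal V\ge(\gamma f_0)^{mt}$. The variation of $\mathcal V$ on the convex hull of $Z$ is thus at least $(b(\gamma f_0)^m)^t$ for every $t$, and so is infinite.

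\paragraph{(2)}
This example follows \cite{yamaguti}; see also \cite{harder}. Take $\cS_0=[-1,1]$, $F(s)=2s^2-1$, $\sigma=\cos$ and $r(s)=s$ on $\cS_0$. Then $\htop(F)=\log2$ and
\[
J(\theta)=\gamma\sum_{t\ge0}\gamma^t\cos(2^t\theta).
\]
Hardy \cite{hardy} proved that $\sum_ta^t\cos(b^t\theta)$ has no finite derivative at any point when $0<a<1$ and $ab\ge1$.

\paragraph{(3)}
As in Yomdin's example for the term $\lambda/k$ \cite{yomdin}, we let a repelling fixed point magnify small oscillations. Choose $\alpha<\beta<1/k$ and $k<k'<1/\beta$. Take $\gamma=2^{-\beta}$, $\Theta=\cS_0=[0,1]$, $F(s)=2s/(1+s)$ and $r(s)=s$ on $\cS_0$. The entropy is zero and $|F'|\le2$, so $\gamma e^{\Lambda_\alpha(\Theta)}\le2^{\alpha-\beta}<1$.

We have $F^t(s)=2^ts/(1-s+2^ts)$. For $s>0$ this is at least $1/2$ when $t=\lceil\log_2(1/s)\rceil$. Hence $\mathcal V(s)\ge\gamma s^\beta/2$, while $\mathcal V(0)=0$.

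Construct a Cantor set $\Gamma\subset[0,1]$ as follows. At stage $j\ge1$, remove a central gap of length $l_j=2^{-j}j^{-2}$ from each of the $2^{j-1}$ current intervals. The measure of $\Gamma$ is $1-\pi^2/12>0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$, with $\chi(1/2)=1$. On each gap $(x,x+l_j)$ put $\sigma(a)=l_j^{k'}\chi((a-x)/l_j)$, and put $\sigma=0$ elsewhere. These bumps have disjoint supports and $C^k$ norms $O(l_j^{k'-k})$, which tend to $0$. So $\sigma$ is $C^k$.

The return vanishes on $\Gamma$. Every $\theta\in\Gamma$ is within $2^{1-j}$ of the midpoint of a gap of stage $j$, where $J\ge\gamma^2l_j^{k'\beta}/2$. Since $k'\beta<1$, we have $2^jl_j^{k'\beta}\to\infty$. So $J$ is differentiable at no point of $\Gamma$.

\paragraph{(4)}
Take $\cS_0=[-2,2]$, $\cA=(-2,2)$, $\Theta=[-\frac12,\frac12]$, $T(s,a)=a$ and $r(s)=s$ on $\cS_0$. Let $\phi(u)=\tanh(u/\gamma)$. Put $\mu_\theta(s)=\theta$ on $[3,4]$ and $\mu_\theta(s)=\theta+\phi(s-\theta)$ on $\cS_0$.

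The closed loop is monotone on $\cS_0$, so $P\equiv0$. Every action taken equals $\theta$, and $J(\theta)=\gamma\theta/(1-\gamma)$. For every state $s$, Fatou's lemma gives
\[
\liminf_{u\downarrow0}\frac{Q^{\mu_\theta}(s,\theta+u)-Q^{\mu_\theta}(s,\theta)}{u}
=\liminf_{u\downarrow0}\ \gamma\sum_{t\ge0}\gamma^t\frac{\phi^t(u)}{u}\ \ge\ \gamma\sum_{t\ge0}1=\infty .
\]
So $\nabla_aQ^{\mu_\theta}(s,a)$ does not exist at $a=\theta$. \qed

\end{document}
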